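# Learning from Deliveries Alone in the Smart Grid: The Trade-off between Regret and Curtailment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the smart grid learning game of Le Cadre and Bedo, a generator shares a fluctuating production among suppliers according to their forecasts. This article determines how far another sharing rule can speed up learning when each supplier observes only its own delivery. We consider smooth rules whose shares are fixed before production and are increasing and strongly concave in the supplier's own forecast. Productions and rival forecasts are arbitrary sequences in an interval.

Suppose that supplier $i$ can move its share by a factor $\lambda_i>1$. We prove that regret $o(\sqrt T)$ for all suppliers at all prices forces the generator to curtail, in the worst case, at least the fraction $2\rho/(1+\rho)$ of its production, where $\rho=\prod_i\frac{\lambda_i-1}{\lambda_i+1}$. An explicit rule curtails exactly this fraction and allows regret $O(\log T)$. For every smaller curtailment, we determine the optimal regret, under fixed regularity bounds, up to a factor $O(\sqrt{\log T})$. We also characterize when logarithmic regret is compatible with the original equilibrium, and find the asymptotically exact curtailment that this requires for identical suppliers. Finally, under the original proportional rule, only the grand coalition can beat regret $\sqrt T$ by pooling its information.

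**Keywords:** Distributed Learning ; Information ; Regret ; Mechanism Design ; Lower Bounds

## 1 Introduction

Suppliers of renewable power place their orders before the production is known. In a shortage, a sharing rule decides what each of them receives. A low delivery may then mean that the wind dropped, or that the competitors ordered more. These explanations call for different reactions, so the rule affects how quickly suppliers can learn.

Le Cadre and Bedo [9] model this situation as a repeated game with weighted proportional sharing. The production is an individual sequence, and suppliers forecast it by regret minimization. Their Lemma 3 rests on each supplier computing what another order would have brought it. This is possible in their model because past forecasts are public. Even their distributed scenario therefore involves some sharing of information. Their simulations indicate that a grand coalition learns faster, and they close by asking about more general mechanisms.

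Learning under proportional allocation has mostly been studied with the rule held fixed. Even-Dar et al. [4] prove convergence of average no-regret play. Ben Mazziane et al. [2] treat a resource of known size with observed aggregate bids, where the gradient method of Hazan et al. [7] gives logarithmic regret. When only payoffs are observed, Hazan and Levy [8] and Ba et al. [1] obtain regret $\sqrt T$, up to logarithms, for smooth strongly concave utilities. Shamir [12] shows that this is optimal over the class of all such utilities. His bound does not say whether a particular rule is hard to learn, or whether a designer can avoid the difficulty. To our knowledge, the latter question has not been studied.

We draw on three earlier ideas. Our regret lower bounds use an uninformative action, as Broder and Rusmevichientong [3] do to separate $\sqrt T$ from $\log T$ in dynamic pricing. Our curtailment bound is a weighted, quantitative form of the alternating sum over a cube used by Walker [14] to rule out budget-balanced Groves mechanisms. In that literature, Moulin [11] and Guo and Conitzer [6] also obtain exact and exponentially small losses, in money rather than power. Lastly, our use of near-unanimous reports from three or more agents is borrowed from Maskin [10].

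Three questions are addressed:

- Can a rule that delivers all the production give regret $o(\sqrt T)$ from deliveries alone? If not, how much production must be given up?
- Can fast learning be obtained while keeping the prices and the equilibrium of [9]?
- If the proportional rule is kept, how many suppliers must pool their information?

Section 2 sets out the model. Section 3 solves a static design problem, which Section 4 turns into upper and lower bounds on regret. The three questions are answered by Theorems 10, 12 and 13. Section 5 evaluates the bounds numerically.

We write $x_+\triangleq\max\{x;0\}$, and $\partial_i$ for the derivative in the forecast of supplier $i$.

## 2 The model

### 2.1 Description of the agents

In the shortage regime of [9], a supplier's utility is a sum of separate terms, one for its microgrid and one for each generator ([9], Equation (15)). We therefore consider one generator and $n\ge2$ suppliers. Productions and forecasts lie in $I=[m,M]$, with $0<m<M$ and $\kappa\triangleq M/m$. The interval replaces the finite grid of [9], on which an exactly measured delivery could reveal the production by arithmetic coincidence. Our regret lower bounds use the fact that production varies continuously.

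**Definition 1.** *A sharing rule is a $C^2$ map $\alpha:I^n\to(0,1]^n$ such that $\partial_i\alpha_i>0$, $\partial_i^2\alpha_i<0$ and $S\triangleq\sum_i\alpha_i\le1$. Its curtailment is $W\triangleq1-\min S$. It is $B$-regular if $\alpha_i$, $\partial_i\alpha_i$ and $-\partial_i^2\alpha_i$ are at least $1/B$, and all first and second partial derivatives are at most $B$ in absolute value.*

By compactness, every rule is $B$-regular for some $B\geq1$. As in [9], shares do not depend on the realized production. The rule is known to all agents.

**Basic Game Description.** At each time period $t=1,\dots,T$:

(i) Each supplier $i$ submits a forecast $x_i(t)\in I$, which determines its order.

(ii) The generator produces $\nu(t)\in I$.

(iii) Supplier $i$ receives $D_i(t)=\nu(t)\alpha_i(\mathbf x(t))$ and observes nothing else.

### 2.2 Optimization program for each agent

Given a price $c_i>0$, supplier $i$ maximizes
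$$\pi_i(\mathbf x,\nu)=\nu\,\alpha_i(\mathbf x)-c_ix_i .$$
After division by the penalty coefficient $\gamma_i$, the game of [9] is the case
$$\alpha_i(\mathbf x)=\frac{\beta_ix_i}{\sum_j\beta_jx_j},\qquad c_i=\beta_i(1-\beta_i),\tag{1}$$
where the weights $\beta_i$, which we take to be positive, sum to $1$.

Under (1), a delivery does not determine the outcome of other orders. Take two identical suppliers and $x_1=1$. Both $(x_2,\nu)=(1,1)$ and $(x_2,\nu)=(2,3/2)$ give $D_1=1/2$. The forecast $x_1=2$ would have given $2/3$ in the first case and $3/4$ in the second.

The designer of the rule is concerned with the following quantities. We write $\alpha_i(x,\mathbf y)$ for the share of supplier $i$ when it forecasts $x$ and its rivals forecast $\mathbf y$, and we set $\ell_i\triangleq\partial_i\log\alpha_i$.

**Definition 2.**

- *The opacity for supplier $i$ is $\Delta_i\triangleq\max_{x,\mathbf y,\mathbf y'}|\ell_i(x,\mathbf y)-\ell_i(x,\mathbf y')|$. The rule is revealing if $\Delta_i=0$ for all $i$.*
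- *Let $L_i(\mathbf y)\triangleq\alpha_i(M,\mathbf y)/\alpha_i(m,\mathbf y)$. The leverage of supplier $i$ is $\lambda_i\triangleq\sqrt{\max L_i\cdot\min L_i}>1$. The spread of the rule is $d\triangleq\max_{i,\mathbf y}|\log(L_i(\mathbf y)/\lambda_i)|$.*
- *The rule is faithful if $\alpha_i(\nu,\dots,\nu)=\beta_i$ and $\nu\,\partial_i\alpha_i(\nu,\dots,\nu)=\beta_i(1-\beta_i)$ for all $i$ and all $\nu\in I$.*

We have $\Delta_i=0$ exactly when $\alpha_i(x,\mathbf y)=G_i(x)H_i(\mathbf y)$. Supplier $i$ then knows that forecast $x$ would have brought it $D_iG_i(x)/G_i(x_i)$. Since $\log L_i(\mathbf y)=\int_m^M\ell_i(x,\mathbf y)\,dx$, every rule satisfies
$$d\le\frac{M-m}{2}\max_i\Delta_i.\tag{2}$$

Leverage measures how much orders matter. Without a constraint on it, the designer could simply use almost constant shares.

Faithfulness says that, at the prices in (1), exact forecasts form a Nash equilibrium with shares $\beta_i$ and no curtailment. The proportional rule is faithful ([9], Lemma 1).

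## 3 Resolution of the static design problem

Given leverages $\lambda_1,\dots,\lambda_n$, we set
$$\rho\triangleq\prod_{j}\frac{\lambda_j-1}{\lambda_j+1},\qquad \phi\triangleq\frac{1-\rho}{1+\rho},\qquad W^*\triangleq1-\phi=\frac{2\rho}{1+\rho}.$$

### 3.1 A lower bound on curtailment

**Lemma 3.** *Every sharing rule satisfies $1-W\le e^d\phi$. In particular, a revealing rule has $W\ge W^*$.*

Proof of Lemma 3. Give each corner $\mathbf x\in\{m,M\}^n$ the weight $\omega(\mathbf x)=\prod_{j:x_j=M}\lambda_j^{-1}$. Call the corner even or odd according to its number of coordinates equal to $M$. The total weights $\Omega_0$ and $\Omega_1$ of the even and odd corners satisfy $\Omega_0\pm\Omega_1=\prod_j(1\pm\lambda_j^{-1})$. Hence $\Omega_1/\Omega_0=\phi$.

Flipping coordinate $i$ is a bijection from even to odd corners. It multiplies $\omega\alpha_i$ by $(L_i/\lambda_i)^{\pm1}\ge e^{-d}$. Therefore
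$$\sum_{\text{even}}\omega\,\alpha_i\le e^d\sum_{\text{odd}}\omega\,\alpha_i .$$
Summing over $i$ and using $1-W\le S\le1$ gives $(1-W)\Omega_0\le e^d\Omega_1$. □

The same proof applies to the restriction of a rule to any box with non-empty interior, with leverages and spread computed on that box.

### 3.2 The parity rule

Let $p_j$ be an increasing bijection from $I$ onto $\big[\frac1{1+\lambda_j},\frac{\lambda_j}{1+\lambda_j}\big]$. Draw a random set $\mathcal N$ that contains each supplier $j$ independently with probability $p_j(x_j)$. The *parity rule* is the deterministic rule
$$\alpha_i^*(\mathbf x)\triangleq\frac{2}{1+\rho}\,\mathbb E\left[\frac{\mathbf 1\{i\in\mathcal N,\ |\mathcal N|\text{ odd}\}}{|\mathcal N|}\right],$$
with $0/0=0$. Conditioning on $i\in\mathcal N$ shows that $\alpha_i^*=p_i(x_i)H_i(\mathbf x_{-i})$ with $H_i>0$. Moreover,
$$S^*(\mathbf x)=\frac{2\,\mathbb P(|\mathcal N|\text{ odd})}{1+\rho}=\frac{1-\prod_j(1-2p_j(x_j))}{1+\rho}.$$
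The product ranges over $[-\rho,\rho]$, so $S^*$ ranges over $[\phi,1]$.

The next theorem shows that Lemma 3 is exact for every curtailment between $0$ and $W^*$.

**Theorem 4.** *Let $\lambda_1,\dots,\lambda_n>1$. There are maps $p_j$ and constants $B_0,C_0$ such that, for every $s\in[0,1]$, the map $\alpha^{(s)}\triangleq\alpha^*/(S^*)^s$ is a $B_0$-regular rule with leverages $\lambda_i$ and*
$$1-W=\phi^{1-s}=e^d\phi,\qquad \max_i\Delta_i\le C_0s .$$
*In particular, the least curtailment of a revealing rule with these leverages is exactly $W^*$.*

Proof of Theorem 4. The shares sum to $(S^*)^{1-s}$, which ranges over $[\phi^{1-s},1]$.

Fix the rivals of supplier $i$ and let $P=\prod_{j\ne i}(1-2p_j)\in(-1,1)$. As a function of $p=p_i$, the share $\alpha_i^{(s)}$ is a positive multiple of $g(p)=p(1-P+2Pp)^{-s}$. We have
$$g'(p)=\frac{s(1-P)+(1-s)(1-P+2Pp)}{(1-P+2Pp)^{1+s}}>0 .$$
By compactness, some $\Gamma>0$ satisfies $g''<\Gamma g'$ for all admissible $i,s,P,p$. Choose each $p_j$ so that $e^{\Gamma p_j(x)}$ is affine in $x$. Then $p_j'>0$ and $p_j''=-\Gamma p_j'^2$, so
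$$(g\circ p_i)''=p_i'^2\,(g''-\Gamma g')<0 .$$
Thus $\alpha^{(s)}$ is a sharing rule, and compactness gives a common $B_0$.

With $r_i=\frac{\lambda_i-1}{\lambda_i+1}$, we have $L_i=\lambda_i\big(\frac{1-r_iP}{1+r_iP}\big)^s$, and $r_iP$ ranges over $[-\rho,\rho]$. So $L_i$ ranges over $[\lambda_i\phi^s,\lambda_i\phi^{-s}]$. The leverage is therefore $\lambda_i$, and $e^d=\phi^{-s}$. Finally, $\ell_i=p_i'/p_i-s\,\partial_i\log S^*$, which gives the bound on $\Delta_i$. □

### 3.3 Rules that keep the equilibrium

Replacing the arithmetic mean in (1) by the geometric mean gives
$$\alpha_i^0(\mathbf x)\triangleq\frac{\beta_ix_i}{\prod_jx_j^{\beta_j}} .$$
These shares meet the conditions for being faithful and revealing. However, their sum exceeds $1$ whenever two forecasts differ. We repair this by switching to other shares when a supplier's rivals disagree among themselves.

**Lemma 5.** *Let $n\ge3$ and $b_i(\mathbf x)=x_i^{1-\beta_i}K_i(\mathbf x_{-i})$, with $K_i\ge0$ of class $C^2$. Assume that:*

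*(a) $\sum_jb_j<1$ on $I^n$;*

*(b) whenever all the rivals of a supplier $i$ make the same forecast, $b_i<\alpha_i^0$ and $\alpha_i^0+\sum_{j\ne i}b_j<1$.*

*Then, for every $\varepsilon>0$, some faithful revealing rule satisfies $S\ge\sum_jb_j-\varepsilon$.*

Proof of Lemma 5. See Appendix A.

**Proposition 6.** *Let $\sigma\triangleq\max_i\beta_i\kappa^{1-\beta_i}$.*

*(i) A faithful revealing rule exists if, and only if, $n\ge3$ and $\sigma<1$.*

*(ii) Every such rule has leverages $\lambda_i=\kappa^{1-\beta_i}$, and hence curtailment at least the corresponding $W^*$.*

*(iii) If $n\ge3$, $\sigma<1$ and all $\beta_i=1/n$, the infimum of the curtailment over such rules is at most $W^*/(1-\sigma)$.*

Proof of Proposition 6. For a faithful revealing rule, $\ell_i(x,\mathbf y)=\ell_i(x,\dots,x)=(1-\beta_i)/x$. Together with Lemma 3, this gives (ii).

It also gives $\alpha_i(M,(m,\dots,m))=\beta_i\kappa^{1-\beta_i}$. This must be less than $1$, since the other shares are positive. If $n=2$, the same formula for $\ell_i$ forces $\alpha=\alpha^0$, whose shares sum to more than $1$ off the diagonal. The conditions in (i) are thus necessary. They are sufficient by Lemma 5 with $b=0$, because $\alpha_i^0\le\sigma$ when the rivals of $i$ agree.

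For (iii), take the parity rule with $p_j(x)=(x/m)^{1-1/n}/(1+\kappa^{1-1/n})$. Set $b=q\alpha^*$, where
$$0<q<\frac{1-\sigma}{1-\sigma\phi}<1 .$$
Condition (a) holds. Suppose that the rivals of $i$ all forecast $y$. The ratio $\alpha_i^*/\alpha_i^0$ does not depend on $x_i$, so by symmetry it equals $S^*(y,\dots,y)\in[\phi,1]$. Hence $b_i<\alpha_i^0$ and
$$\alpha_i^0+\sum_{j\ne i}b_j=qS^*+\alpha_i^0-b_i\le q+\sigma(1-q\phi)<1 .$$
Lemma 5 yields a rule with $W\le1-q\phi+\varepsilon$. As $q$ tends to its upper limit and $\varepsilon\to0$, this bound tends to $W^*/(1-\sigma\phi)\le W^*/(1-\sigma)$. □

## 4 Distributed learning game

### 4.1 Learning risk measure

A strategy of supplier $i$ maps its past forecasts and deliveries to a new forecast. It may be randomized and may depend on $T$. The minimax external regret at price $c_i$ is
$$R_i(T,c_i)\triangleq\inf_{\text{strategy}}\ \sup_{(\mathbf y(t),\nu(t))_t}\ \max_{x\in I}\ \mathbb E\sum_{t=1}^T\Big[\pi_i\big(x,\mathbf y(t),\nu(t)\big)-\pi_i\big(x_i(t),\mathbf y(t),\nu(t)\big)\Big].$$
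As with Hannan consistency, the guarantee must hold for all rival forecasts and productions. These sequences are fixed in advance.

For a $B$-regular rule we set $\mu\triangleq m/B$. Then $\mu\le-\partial_i^2\pi_i\le MB$ and $0<\ell_i\le B^2$.

### 4.2 Optimal learning strategies for each supplier

The first strategy is the gradient method of [7], run as if the rivals played a fixed profile $\bar{\mathbf y}$.

**Lemma 7.** *Let the rule be $B$-regular, $K\ge2/\mu$ and $G=\max\{MB^2;c_i\}$. With $\Pi_I$ the projection on $I$, the update*
$$x_i(t+1)=\Pi_I\Big[x_i(t)+\frac Kt\Big(D_i(t)\,\ell_i(x_i(t),\bar{\mathbf y})-c_i\Big)\Big]$$
*has regret at most $\frac{KG^2}2(1+\log T)+\frac{M^2\Delta_i^2}{\mu}T$ on every sequence.*

Proof of Lemma 7. Fix $x\in I$. Let $z_t=x-x_i(t)$ and $\hat g_t=D_i(t)\ell_i(x_i(t),\bar{\mathbf y})-c_i$. Then $|\hat g_t|\le G$, and $\hat g_t$ is within $M\Delta_i$ of the true derivative of the utility. By strong concavity, the regret in period $t$ is at most
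$$\hat g_tz_t+M\Delta_i|z_t|-\frac\mu2z_t^2\le\hat g_tz_t-\frac\mu4z_t^2+\frac{M^2\Delta_i^2}\mu .$$
Since projection does not increase distances, $\hat g_tz_t\le\frac t{2K}(z_t^2-z_{t+1}^2)+\frac{KG^2}{2t}$. Summed over $t$, the terms $\frac t{2K}(z_t^2-z_{t+1}^2)$ contribute at most $\frac1{2K}\sum_tz_t^2\le\frac\mu4\sum_tz_t^2$. □

For the converse, we use two situations that look the same at the best forecast but call for opposite corrections. A third situation serves to match a prescribed price.

**Lemma 8.** *Let the rule be $B$-regular. Take $x_0,\theta_0,\theta_1,\theta_2\in I$, rival profiles $\mathbf y^0,\mathbf y^1,\mathbf y^2$, $q\in(0,1]$ and $\tau>0$. Put $g_j(x)=\theta_j\alpha_i(x,\mathbf y^j)$, and assume that:*

*(a) $g_0(x_0)=g_1(x_0)$, and $\theta_je^{\pm\tau}\in I$ for $j=0,1$;*

*(b) $c_i=\frac q2\big(g_0'(x_0)+g_1'(x_0)\big)+(1-q)g_2'(x_0)$;*

*(c) $\delta\triangleq|\ell_i(x_0,\mathbf y^0)-\ell_i(x_0,\mathbf y^1)|>0$.*

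*Then, for some $a>0$ depending only on $m,M,B,\tau$, and for all $T$,*
$$R_i(T,c_i)\ge a\,(q\delta/\Delta_i)^2\min\{\Delta_i^2T;\sqrt T\}.$$

Proof of Lemma 8. See Appendix B.

Together, these lemmas show that opacity governs the regret of every rule.

**Proposition 9.** *There are $a,A>0$, depending only on $n,m,M,B$, such that every $B$-regular rule satisfies, for all $i$ and $T\ge2$,*
$$a\Big(\log T+\min\{\Delta_i^2T;\sqrt T\}\Big)\le\sup_{c>0}R_i(T,c)\le A\Big(\log T+\min\{\Delta_i^2T;\sqrt{T\log T}\}\Big).$$
*The lower bound $a\min\{\Delta_i^2T;\sqrt T\}$ holds at a single price that does not depend on $T$.*

Proof of Proposition 9. See Appendix C.

### 4.3 Analysis of the trade-off between regret and curtailment

Fix $n$, $I$, leverages $\lambda_i>1$, and $B\ge B_0$, with $B_0$ as in Theorem 4. For $w\in[0,1)$, consider the $B$-regular rules with leverages at least $\lambda_i$ and curtailment at most $w$. Let $\mathcal R(w,T)$ be the infimum of $\max_i\sup_cR_i(T,c)$ over these rules.

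**Theorem 10.** *There are $a,A>0$, independent of $w$ and $T$, such that for all $T\ge2$,*
$$a\Big(\log T+\min\{(W^*-w)_+^2T;\sqrt T\}\Big)\le\mathcal R(w,T)\le A\Big(\log T+\min\{(W^*-w)_+^2T;\sqrt{T\log T}\}\Big).$$
*In particular, the optimal regret is $\Theta(\log T)$ for $w\ge W^*$, and $\Omega(\sqrt T)$ for each $w<W^*$.*

Proof of Theorem 10. For $w\ge W^*$, apply Proposition 9, using the rule $\alpha^{(0)}$ for the upper bound.

Let $w<W^*$. The quantity $\phi$ decreases in each leverage. By Lemma 3 and Inequality (2), every admissible rule therefore satisfies
$$\frac{M-m}2\max_i\Delta_i\ge\log\frac{1-w}{\phi}\ge W^*-w .$$
Conversely, choose $s\in(0,1]$ with $\phi^{1-s}=1-w$. By Theorem 4, the rule $\alpha^{(s)}$ is admissible and has
$$\max_i\Delta_i\le C_0s\le \frac{C_0\,(W^*-w)}{\phi\log(1/\phi)} .$$
Proposition 9 now gives both bounds. □

For rules that deliver everything, the obstruction appears at any prices that support an interior equilibrium.

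**Corollary 11.** *Let the rule satisfy $S\equiv1$. Suppose that, at prices $(c_i)_i$ and some production $\nu^*\in(m,M)$, the one-period game has a pure Nash equilibrium in $(m,M)^n$. Then $R_i(T,c_i)=\Omega(\sqrt T)$ for some supplier $i$.*

Proof of Corollary 11. Apply Lemma 3 to a small box around the equilibrium. As $W=0$, the spread on this box is positive. Hence, for some $i$, the box contains $(x_0,\mathbf y^0)$ and $(x_0,\mathbf y^1)$ with $\delta>0$. Set $q=1$ and
$$\theta_j=\frac{2c_i}{\big(\ell_i(x_0,\mathbf y^0)+\ell_i(x_0,\mathbf y^1)\big)\,\alpha_i(x_0,\mathbf y^j)},\qquad j=0,1 .$$
At the equilibrium, $c_i=\nu^*\alpha_i\ell_i$. Both $\theta_j$ thus lie in $(m,M)$ if the box is small enough, and Lemma 8 applies with a small $\tau$. □

We can now settle the question at the prices of [9].

**Theorem 12.** *Let $c_i=\beta_i(1-\beta_i)$. Under a faithful rule, $R_i(T,c_i)$ is $O(\log T)$ if $\Delta_i=0$, and $\Omega(\sqrt T)$ otherwise. Consequently:*

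*(i) A faithful rule giving every supplier regret $o(\sqrt T)$ exists if, and only if, $n\ge3$ and $\beta_i\kappa^{1-\beta_i}<1$ for all $i$.*

*(ii) For identical suppliers, fixed $\kappa$ and $n\to\infty$, the infimum of the curtailment over such rules is*
$$\big(2+O(1/n)\big)\,\kappa^{-2\kappa/(\kappa^2-1)}\Big(\frac{\kappa-1}{\kappa+1}\Big)^n .$$

Proof of Theorem 12. The case $\Delta_i=0$ follows from Lemma 7.

If $\Delta_i>0$, continuity gives $x_0\in(m,M)$ such that $\ell_i(x_0,\cdot)$ is not constant. As $I^{n-1}$ is connected, there are arbitrarily close profiles $\mathbf y^0,\mathbf y^1$ with $\delta>0$. Condition (a) of Lemma 8 can therefore be met with $\theta_0=\sqrt{mM}$. Take $\mathbf y^2=(x_0,\dots,x_0)$, so that faithfulness gives $g_2'(x_0)=\theta_2c_i/x_0$. The value of $\theta_2$ that solves (b) tends to $x_0$ as $q\to0$. It thus lies in $I$ for small $q$, and Lemma 8 applies.

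Statement (i) is now Proposition 6(i). For (ii), we have $\sigma\le\kappa/n$, so Proposition 6 shows that the infimum is $(2+O(1/n))\rho$. With $u=\frac12\log\kappa$,
$$\log\rho=n\log\tanh(u-u/n)=n\log\tanh u-\frac{2u}{\sinh2u}+O(1/n).$$
Substituting $\tanh u=\frac{\kappa-1}{\kappa+1}$ and $\sinh2u=\frac{\kappa^2-1}{2\kappa}$ completes the proof. □

Since $\log\beta<\beta-1$ on $(0,1)$, the inequalities in (i) hold for all weights whenever $\kappa\le e$.

Under a faithful revealing rule, suitable constants in Lemma 7 give all suppliers the same update:
$$x_i(t+1)=\Pi_I\Big[x_i(t)+\frac Kt\Big(\frac{D_i(t)}{\beta_ix_i(t)}-1\Big)\Big].$$
When forecasts are equal, $D_i(t)/\beta_i=\nu(t)$ for all $i$. Suppliers who use this update from a common initial forecast therefore stay aligned, and nothing is curtailed. They obtain the alignment of the grand coalition of [9] without exchanging any observation. Each also keeps regret $O(\log T)$ if the others behave differently.

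### 4.4 Collaborative learning strategy

We return to the proportional rule. The members of a coalition $C$ choose their forecasts jointly and see all of their deliveries. Each member's external regret is measured against the realized forecasts of all other suppliers. Let $R_C(T)$ be the minimax value of the sum of the members' regrets, where the supremum is over productions and outsiders' forecasts.

**Theorem 13.** *In game (1), the grand coalition can guarantee regret $O(\log T)$ to each member. Every other non-empty coalition has $R_C(T)=\Omega(\sqrt T)$.*

Proof of Theorem 13. The grand coalition knows all forecasts, and it knows $\nu(t)=\sum_iD_i(t)$. Each member can thus run the update of Lemma 7 with the true derivative, which removes the term in $\Delta_i$. The lower bound is proved in Appendix D. □

## 5 Numerical illustrations

The simulations of [9] use productions between $1$ and $2$, so that $\kappa=2$. Table 1 evaluates our formulas in this case, for identical suppliers with leverage $2^{1-1/n}$.

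| $n$ | Least curtailment $W^*$ of a revealing rule | Upper bound $W^*/(1-\sigma)$ if the rule is also faithful |
|---|---|---|
| 2 | $5.72\cdot10^{-2}$ | no such rule |
| 3 | $2.31\cdot10^{-2}$ | $4.91\cdot10^{-2}$ |
| 5 | $2.89\cdot10^{-3}$ | $4.43\cdot10^{-3}$ |
| 10 | $1.27\cdot10^{-5}$ | $1.56\cdot10^{-5}$ |

Table 1: Worst-case fraction of the production given up for logarithmic regret (rounded values).

With two suppliers, the case simulated in [9], no faithful rule lets both learn at a logarithmic rate from their deliveries alone. With ten suppliers, it suffices to curtail less than $0.002\%$ of the production in the worst case.

## 6 Conclusion

For smooth concave rules whose shares are fixed before production, logarithmic regret from deliveries alone has an exact price in curtailed power. This price is always positive, but it falls exponentially with the number of suppliers when leverages are bounded. With at least three suppliers and $\kappa\le e$, no curtailment is needed at equilibrium. If the proportional rule is kept, a single supplier outside the coalition is enough to force regret of order $\sqrt T$.

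Some points remain open. A factor $\sqrt{\log T}$ separates the bounds of Theorem 10. For faithful rules with unequal weights, we have no upper bound matching $W^*$. Our lower bounds concern guarantees against arbitrary rivals, rather than play in which all suppliers follow one algorithm. Finally, can shares that depend on the realized production avoid curtailment altogether?

## Appendix

### Appendix A: Proof of Lemma 5

Let $V=\sum_{j<l}(x_j-x_l)^2$, and let $V_i$ be the same sum over the pairs that avoid $i$. For $k>0$, put
$$\chi_i=e^{-kV_i},\qquad\alpha_i=\chi_i\alpha_i^0+(1-\chi_i)b_i .$$
Each $\alpha_i$ is $x_i^{1-\beta_i}$ times a positive $C^2$ function of $\mathbf x_{-i}$. It equals $\alpha_i^0$ when the rivals of $i$ agree. So $\alpha$ is a faithful revealing rule, provided that $S\le1$. We check this for large $k$.

Let $\bar x=\sum_j\beta_jx_j$. Taylor's formula gives
$$\log\sum_i\alpha_i^0=\log\bar x-\sum_j\beta_j\log x_j\le \frac{V}{2m^2}.$$
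As $V$ is bounded, $\sum_i\alpha_i^0\le1+C_1V$ for some $C_1$. By (b) and compactness, there are $a,v>0$ such that $\alpha_i^0-b_i\ge a$ on $\{V_i\le v\}$ for every $i$. We decrease $v$ so that $C_1v\le a/2$.

*Case 1: $V\le v$.* All the $V_i$ are at most $v$. Since $\sum_iV_i=(n-2)V$, some $i$ has $V_i\ge V/3$. Take $k$ with $e^{-kv/3}\le1/2$. By concavity, $1-\chi_i\ge1-e^{-kV/3}\ge V/(2v)$. Hence
$$S=\sum_j\alpha_j^0-\sum_j(1-\chi_j)(\alpha_j^0-b_j)\le1+C_1V-\frac{aV}{2v}\le1 .$$

*Case 2: $V\ge v$.* We have
$$S\le\bar S_k\triangleq\sum_jb_j+\sum_j\chi_j(\alpha_j^0-b_j)_+ ,$$
where $\bar S_k$ is continuous and non-increasing in $k$. As $n\ge3$ and $V>0$, at most one $V_j$ vanishes at any given point. By (a) and (b), the pointwise limit of $\bar S_k$ is therefore less than $1$. The increasing open sets $\{\bar S_k<1\}$ cover the compact set $\{V\ge v\}$, so they contain it for all large $k$.

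Finally, $\chi_j(\alpha_j^0-b_j)$ is positive if $V_j\le v$, and at least $-e^{-kv}b_j$ otherwise. Thus $S\ge\sum_jb_j-e^{-kv}$. □

### Appendix B: Proof of Lemma 8

*Noise.* Choose a smooth $\psi\ge0$, supported on an interval of length $\tau$, with $\int\psi^2=1$. Let $\log Z$ have density $\psi^2$, translated so that $\mathbb EZ=1$. The supporting interval then contains $0$, so $|\log Z|\le\tau$. Put $J=\int\psi'^2$.

Let $\psi_0,\psi_1$ be translates of $\psi$ at distance $u$ from each other. Then $\int(\psi_1-\psi_0)^2\le Ju^2$. For $|\eta|\le1/4$, set $f_\eta=(\frac12-\eta)\psi_0^2+(\frac12+\eta)\psi_1^2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(f_0\|f_\eta)\le4\eta^2\int\frac{(\psi_1^2-\psi_0^2)^2}{\psi_0^2+\psi_1^2}\le8J\eta^2u^2 .\tag{3}$$
We also use the Bretagnolle–Huber inequality ([13], Section 2.4): for any probability measures $\mathbb P,\mathbb Q$ and any event $E$,
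$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.\tag{4}$$

*Environments.* Under $\mathbb P_\eta$, an index $j\in\{0,1,2\}$ is drawn independently in each period, with probabilities $q(\frac12-\eta)$, $q(\frac12+\eta)$ and $1-q$. The rivals play $\mathbf y^j$. The production is $\theta_jZ$, with a fresh $Z$, if $j\le1$, and $\theta_2$ otherwise.

Let $U_\eta(x)$ be the expected utility of forecast $x$, and set
$$\bar R_\eta=\mathbb E_\eta\sum_t\big[\max U_\eta-U_\eta(x_i(t))\big].$$
The worst-case regret of any strategy is at least its $\bar R_\eta$.

By (b), $U_0'(x_0)=0$. Hence
$$\max U_0-U_0(x)\ge\tfrac\mu2(x-x_0)^2.\tag{5}$$
By (a), $|U_\eta'(x_0)|=q|\eta|\,g_0(x_0)\,\delta\ge q|\eta|\mu\delta$. Take $|\eta|=\min\{1/4;T^{-1/4}/\Delta_i\}$. Choose its sign so that $U_\eta'(x_0)$ points to an endpoint of $I$ farthest from $x_0$. Put
$$h=a_0q|\eta|\delta,\qquad a_0=\min\Big\{\frac{\mu}{MB};\frac{M-m}{B^2}\Big\}.$$
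Then $h\le(M-m)/2$ and $MBh\le|U_\eta'(x_0)|$.

A move of length $h$ from $x_0$ toward that endpoint raises $U_\eta$ by at least $|U_\eta'(x_0)|h/2$. By concavity, a move of length at most $h/4$ raises it by at most $|U_\eta'(x_0)|h/4$. Since $MB\geq\mu$, we obtain
$$\max U_\eta-U_\eta(x)\ge\mu h^2/4\quad\text{whenever }|x-x_0|\le h/4.\tag{6}$$

*Information.* Given forecast $x$, the laws of $\log D_i$ for $j=0$ and $j=1$ are translates of each other. Their distance is $|\log g_1(x)-\log g_0(x)|\le\Delta_i|x-x_0|$. By convexity, mixing in the common component $j=2$ does not increase the divergence. The chain rule, with (3) and (5), bounds the divergence between the laws of the supplier's history:
$$\mathrm{KL}\le8J\eta^2\Delta_i^2\;\mathbb E_0\sum_t(x_i(t)-x_0)^2\le\frac{16J\bar R_0}{\mu\sqrt T}.$$

If $\bar R_0>\sqrt T$, the claim holds because $q\delta\le\Delta_i$. Otherwise, let $E$ be the event that $|x_i(t)-x_0|>h/4$ in at least half of the periods. By (5), (6) and (4),
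$$\bar R_0+\bar R_\eta\ge\frac{\mu h^2T}{64}\big(\mathbb P_0(E)+\mathbb P_\eta(E^c)\big)\ge\frac{\mu h^2T}{128}\,e^{-16J/\mu}.$$
The lemma follows, since $h^2T=a_0^2(q\delta/\Delta_i)^2\min\{\Delta_i^2T/16;\sqrt T\}$. □

### Appendix C: Proof of Proposition 9

*Upper bound.* If $c>MB^2$, the forecast $m$ is always optimal and has zero regret. Otherwise, Lemma 7 gives $O(\log T+\Delta_i^2T)$.

The supplier also knows its realized utility, so we may use the following result of Hazan and Levy [8]. Against any fixed sequence of bounded, smooth, strongly concave rewards on a compact interval, an algorithm that observes only its realized rewards achieves expected regret $O(\sqrt{T\log T})$. The constant depends only on the interval and on the bounds on the rewards and their curvature. The supplier uses the better of the two strategies.

*The term $\min\{\Delta_i^2T;\sqrt T\}$.* Suppose that $\Delta_i>0$ is attained at $(x_0,\mathbf y,\mathbf y')$. Let $\tau=\frac14\log\kappa$, and cut the segment $[\mathbf y,\mathbf y']$ into $N=\lceil nB^2(M-m)/\tau\rceil$ equal pieces. On each piece, $\log\alpha_i(x_0,\cdot)$ varies by at most $\tau$. Some piece has endpoints $\mathbf y^0,\mathbf y^1$ with $\delta\ge\Delta_i/N$. Lemma 8 applies with
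$$q=1,\qquad\theta_0=\sqrt{mM},\qquad\theta_1=\theta_0\frac{\alpha_i(x_0,\mathbf y^0)}{\alpha_i(x_0,\mathbf y^1)},$$
and with the price defined by (b). This price does not depend on $T$.

*The term $\log T$.* We use a standard estimation argument, as in [3]. Fix the rivals at $\mathbf y$ and define $\vartheta(x)=\log\big(c/\partial_i\alpha_i(x,\mathbf y)\big)$. Choose $c$ so that $\vartheta(\frac{m+M}2)=\log\sqrt{mM}$. We have $B^{-2}\le\vartheta'\le B^2$.

Draw $\xi$ once, from a smooth prior with finite Fisher information $J_0$, supported within $\min\{\tau;\frac{M-m}{2B^2}\}$ of $\log\sqrt{mM}$. Let $\nu(t)=e^\xi Z_t$, with independent noises as in Appendix B. The best forecast in expectation is $\vartheta^{-1}(\xi)$. A forecast $x$ therefore loses at least $\frac{\mu}{2B^4}(\vartheta(x)-\xi)^2$.

The van Trees inequality [5] states that the mean squared error of any estimator, averaged over the prior, is at least the inverse of the sum of the Fisher informations of the sample and of the prior. Here each delivery is equivalent to an observation of $\xi+\log Z_t$, which has information $4J$. Thus
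$$\mathbb E\big(\vartheta(x_i(t))-\xi\big)^2\ge\frac1{4J(t-1)+J_0}.$$
Summing over $t$ gives the $\log T$ bound. The larger of the two lower bounds is at least their average. □

### Appendix D: Proof of the lower bound in Theorem 13

Write $z_i=\beta_ix_i$, $Q=\sum_{i\in C}z_i$, $Y=\sum_{i\notin C}z_i$ and $\beta_C=\sum_{i\in C}\beta_i\in(0,1)$. A member's utility is $z_i\big(\frac{\nu}{Q+Y}-(1-\beta_i)\big)$. The deliveries of all the members together reveal only the ratio $\nu/(Q+Y)$.

*Environments.* Fix $\nu^*\in(m,M)$ and set
$$Q_0=\beta_C\nu^*,\qquad\theta_0=\frac{\nu^*}{1-\zeta},\qquad\theta_1=\frac{\nu^*}{1+\zeta},\qquad Y_j=\theta_j-Q_0 .$$
For small $\zeta,\tau>0$, the outsiders can realize both $Y_j$, and $\theta_je^{\pm\tau}\in I$. Under $\mathbb P_\eta$, each period independently has $(Y,\nu)=(Y_j,\theta_jZ)$, with $Z$ as in Appendix B. The index is $j=1$ with probability $\frac12+\eta$, and $j=0$ otherwise.

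Let $r_\eta(Q)=\mathbb E_\eta[\theta_j/(Q+Y_j)]$. Then $r_\eta(Q_0)=1$ and $r_\eta'(Q_0)=-(1+2\eta\zeta)/\nu^*$.

*The members' equilibrium moves with $\eta$.* Their first-order conditions are
$$r_\eta(Q)+z_ir_\eta'(Q)=1-\beta_i,\qquad i\in C.\tag{7}$$
At $\eta=0$, these hold for $z_i=\beta_i\nu^*$. Their sum reads $\Phi(\eta,Q)=|C|-\beta_C$, where $\Phi=|C|r_\eta+Qr_\eta'$. We have
$$\partial_Q\Phi=-\mathbb E_\eta\Big[\theta_j\frac{(|C|-1)Q+(|C|+1)Y_j}{(Q+Y_j)^3}\Big]<0,\qquad\partial_\eta\Phi(0,Q_0)=-2\zeta\beta_C\ne0 .$$
By the implicit function theorem, there are $a_1>0$ and $\eta_0\in(0,\frac14]$ with the following property. For $0\le\eta\le\eta_0$, System (7) has a feasible solution $\mathbf z^\eta$ whose sum $Q_\eta$ satisfies $|Q_\eta-Q_0|\ge a_1\eta$.

*Regret controls the total order.* Compare each member $i$ with the constant order $z_i^\eta$. In a period in which the coalition plays $\mathbf z$, the sum of the expected regrets is
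$$F_\eta(\mathbf z)=\sum_{i\in C}\Big[z_i^\eta\,r_\eta(Q-z_i+z_i^\eta)-(1-\beta_i)(z_i^\eta-z_i)\Big]-Q\,r_\eta(Q).$$
This function vanishes at $\mathbf z^\eta$, and by (7) so does its gradient. The sum over $i$ is convex in $\mathbf z$, because $r_\eta$ is convex. The term $-Qr_\eta(Q)$ has second derivative $2\mathbb E_\eta[\theta_jY_j/(Q+Y_j)^3]\ge2a_2$, for a constant $a_2>0$. Hence $F_\eta(\mathbf z)\ge a_2(Q-Q_\eta)^2$. The worst-case total regret of any joint strategy is thus at least
$$\bar R_\eta\triangleq a_2\,\mathbb E_\eta\sum_t(Q(t)-Q_\eta)^2 .$$

*Information.* For $j=0$ and $j=1$, the laws of $\log(\nu/(Q+Y))$ are translates of each other. They coincide at $Q=Q_0$, and their distance is at most $|Q-Q_0|/m$. Take $\eta=\eta_0T^{-1/4}$. By (3) and the chain rule, the divergence between the laws of the coalition's history is at most $8J\eta^2\bar R_0/(a_2m^2)$.

Either $\bar R_0>\sqrt T$, or this divergence is at most $J/(a_2m^2)$. In the second case, apply (4) to the event that $|Q(t)-Q_0|>a_1\eta/2$ in at least half of the periods. This gives
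$$\bar R_0+\bar R_\eta\ge\frac{a_2a_1^2\eta^2T}{16}\,e^{-J/(a_2m^2)}=\Omega(\sqrt T).\qquad\square$$
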